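# Positive-definite modification of a covariance matrix under the matrix ℓ∞ and Frobenius norms simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularized covariance matrix estimator that is not positive definite (PD) is usually modified before use. One known modification preserves its support and its error in the matrix ℓ∞ norm. Another preserves its support and its error in the Frobenius norm. In this paper, we ask whether a single modification can preserve both errors, and show that this is possible only when the support splits into blocks of bounded size. For every connected support on $p$ variables, the smallest factor by which both errors can be controlled has order between $p^{1/8}$ and $p^{3/8}$, and both exponents occur. We also determine the worst-case trade-off between the two errors for every level of row sparsity. Without a support constraint, the best common factor is asymptotically between $0.35p^{1/4}$ and $0.5p^{1/4}$, and keeping the ℓ∞ factor bounded costs a factor of exact order $\sqrt{p/\log p}$ in the Frobenius norm. A semidefinite program attains all the upper bounds.

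**Keywords** High-dimensional covariance matrix · Fixed support · Frobenius norm · Matrix ℓ∞ norm · Positive definiteness · Simultaneous approximation

## 1 Introduction

Most multivariate procedures need a positive definite (PD) estimate of the covariance matrix. Banding and thresholding estimators (Bickel and Levina 2008a, b) need not be PD, but they are accurate in several senses at once. For example, thresholding is rate-optimal over sparse classes in the spectral, Frobenius and matrix ℓ∞ norms (Cai and Zhou 2012). A step that restores positive definiteness should ideally keep all of these guarantees.

Several such steps have been studied. Raising the small eigenvalues to a threshold is optimal in the spectral and Frobenius norms (Halmos 1972; Higham 1988), and in every unitarily invariant norm (see Goulart et al. 2020), but it destroys sparsity. Entrywise thresholding rules that retain positive definiteness are very restricted (Guillot and Rajaratnam 2012; Damase and Pascoe 2026). Choi et al. (2019) introduce the fixed support positive-definite (FSPD) modification, which shrinks the estimator linearly toward a multiple of the identity. It preserves the spectral norm rate and, under an additional assumption on the estimated eigenvalues, the Frobenius rate. Cho et al. (2021) extend it to the matrix ℓ∞ norm. They prove that the relative error

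$$\frac{\|\Phi(\widehat\Sigma)-\Sigma\|}{\|\widehat\Sigma-\Sigma\|} \tag{1}$$

of their modification $\Phi$ is bounded in that norm for an arbitrary initial estimator $\widehat\Sigma$, and they simulate (1) in all three norms. These results bound the three relative errors together only by $O(\sqrt p)$. To our knowledge, it has not been asked whether some other modification keeps all three bounded.

In this paper, we answer this question. Let $\kappa(G)$ be the smallest bound on (1) that a modification with support graph $G$ can guarantee in both the ℓ∞ and Frobenius norms. (The spectral norm then costs nothing more.) Suppose that $G$ is connected, has independence number $\alpha$, and allows at most $s$ nonzero entries per row. We prove

$$\max(\alpha,\,p/\alpha)^{1/4}\;\lesssim\;\kappa(G)\;\lesssim\;\max\big(p^{1/4},\,p^{1/8}s^{1/4}\big). \tag{2}$$

Three consequences follow. First, $p^{1/8}\lesssim\kappa(G)\lesssim p^{3/8}$, so no modification preserves both rates, although the order $\sqrt p$ can always be improved. Second, $\kappa(G)\asymp p^{1/4}$ both for tridiagonal matrices and for unrestricted matrices. Third, the cost is not monotone in the support, because both sides of (2) turn out to be attained. The left side is attained by the overlapped block-diagonal pattern used in the simulations of the two FSPD papers.

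Near-best approximation in two norms at once is known in interpolation theory as $K$-closedness (Pisier 1992). Thus, (2) measures the failure of this property for cones of sparse positive semidefinite matrices.

The remainder of the paper proceeds as follows. In Sect. 2, we reduce the question to a distance problem and construct modifications. In Sect. 3, we develop lower bounds. In Sect. 4, we find the worst-case trade-off between the two norms and prove (2) and its sharpness. In Sect. 5, we obtain finer results when the support is unrestricted. Section 6 concludes.

## 2 FSPD modification with two norms

For a symmetric $p\times p$ matrix $A$, let $\|A\|_\infty=\max_i\sum_j|A_{ij}|$, and let $\|A\|_2$ and $\|A\|_F$ be the spectral and unscaled Frobenius norms. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\succeq B$ if $A-B$ is positive semidefinite. The Euclidean length of a vector is $|v|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

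### 2.1 Distance minimization

Let $G$ be a graph on $\{1,\dots,p\}$, and let $\mathcal S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Fix $\epsilon>0$ and put $\mathcal P(G)=\{\Sigma\in\mathcal S(G):\Sigma\succeq\epsilon I\}$.

A *modification* is any map $\Phi:\mathcal S(G)\to\mathcal P(G)$. It has *factors* $(L,K)$ if

$$\|\Phi(\widehat\Sigma)-\Sigma\|_\infty\le L\|\widehat\Sigma-\Sigma\|_\infty,\qquad \|\Phi(\widehat\Sigma)-\Sigma\|_F\le K\|\widehat\Sigma-\Sigma\|_F$$

for all $\widehat\Sigma\in\mathcal S(G)$ and $\Sigma\in\mathcal P(G)$. We are therefore in the favorable case where $G$ contains the true support and $\epsilon$ does not exceed the smallest true eigenvalue. Taking $\Sigma$ large shows that $L,K\ge1$. We define $\kappa(G)$ as the infimum of those $t$ for which some modification has factors $(t,t)$.

For $M\in\mathcal S(G)$, call $E$ a *correction* of $M$ if $E\in\mathcal S(G)$ and $E\succeq M$. When $M=\epsilon I-\widehat\Sigma$, this says exactly that $\widehat\Sigma+E\in\mathcal P(G)$. Let $\delta=\delta(M)$ be the positive part of the largest eigenvalue of $M$, and let $b=b(M)$ be the smallest Frobenius norm of a correction. The matrix $\delta I$ is a correction, and every correction satisfies $\|E\|_\infty\ge\|E\|_2\ge\delta$. In particular, $\delta\le b\le\sqrt p\,\delta$.

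We call $(L,K)$ *attainable* if every $M\in\mathcal S(G)$ has a correction with

$$\|E\|_\infty\le L\,\delta(M),\qquad\|E\|_F\le K\,b(M).$$

Necessarily $L,K\ge1$. When $\delta=0$ we can take $E=0$, so by scaling it suffices to check the case $\delta=1$.

**Lemma 1** *If some modification has factors $(L,K)$, then $(L+1,K+1)$ is attainable. Conversely, suppose that $(L,K)$ is attainable. Let $\Phi(\widehat\Sigma)=\widehat\Sigma+E$, where $E\in\mathcal S(G)$ solves*

$$\text{minimize }\|E\|_F\quad\text{subject to}\quad\widehat\Sigma+E\succeq\epsilon I,\quad\|E\|_\infty\le L\,\delta(\epsilon I-\widehat\Sigma). \tag{3}$$

*Then $\Phi$ has factors $(L+1,K+1)$, and its relative error in the spectral norm is at most $L+1$.*

*Proof* Put $M=\epsilon I-\widehat\Sigma$. As $\Sigma$ ranges over $\mathcal P(G)$, the difference $\Sigma-\widehat\Sigma$ ranges over all corrections of $M$. Its smallest ℓ∞, spectral and Frobenius norms are thus $\delta$, $\delta$ and $b$. For the first claim, take $E=\Phi(\widehat\Sigma)-\widehat\Sigma$ and use $\|E\|\le\|\Phi(\widehat\Sigma)-\Sigma\|+\|\Sigma-\widehat\Sigma\|$ at the minimizing $\Sigma$ for each norm. For the second, use $\|\Phi(\widehat\Sigma)-\Sigma\|\le\|E\|+\|\widehat\Sigma-\Sigma\|$. □

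### 2.2 Corrections on an arbitrary support

A correction with small Frobenius norm may have large row sums. The next lemma moves the offending rows to the diagonal.

**Lemma 2** *Suppose that all degrees of $G$ are less than $s$. For every $t\ge1$, each $B\in\mathcal S(G)$ has a correction $E$ with*

$$\|E\|_\infty\le2t^2\|B\|_F,\qquad\|E\|_F\le(1+3\sqrt s/t)\|B\|_F.$$

*Proof* Assume $\|B\|_F=1$, and let $n_i$ be the length of row $i$. Put $H=\{i:n_i>t^2/\sqrt s\}$, and let $R$ be its complement. Then $|H|\le s/t^4$ and $\|B_{RR}\|_\infty\le t^2$.

For $j\in R$, let $c_j$ be the sum of $n_i^2$ over the neighbors $i\in H$ of $j$. We have $c_j\le1$ and $\sum_jc_j\le s$, so $\sum_jc_j^2\le s$. The Cauchy–Schwarz inequality in each row gives $|B_{HR}x_R|^2\le\sum_jc_jx_j^2$. Hence

$$x^\top Bx\le(1+t)|x_H|^2+x_R^\top B_{RR}x_R+t^{-1}\sum_{j\in R}c_jx_j^2 .$$

Thus $E=(1+t)I_H\oplus\{B_{RR}+t^{-1}\operatorname{diag}(c_j)\}$ is a correction. Its ℓ∞ norm is at most $\max(1+t,\,t^2+1/t)$, and its Frobenius norm is at most $(1+t)\sqrt s/t^2+1+\sqrt s/t$. □

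### 2.3 Corrections on a complete block

When all entries may be changed, duality gives better corrections. A *splitting* of a symmetric matrix $X$ is a decomposition $X=Y+Z$ into symmetric matrices, together with weights $w_i\ge0$ such that $|Y_{ij}|\le(w_i+w_j)/2$ for all $i,j$. We always write $W=\sum_iw_i$ and $z=\|Z\|_F$. For every symmetric $E$,

$$\langle E,X\rangle\le W\|E\|_\infty+z\|E\|_F. \tag{4}$$

**Lemma 3** *Let $M$ be symmetric and $a,a'>0$. Suppose that $\langle M,X\rangle\le aW+a'z$ for every splitting of every $X\succeq0$. Then there is $E\succeq M$ with $\|E\|_\infty\le a$ and $\|E\|_F\le a'$.*

*Proof* Let $\mathcal E$ be the set of symmetric matrices satisfying both norm bounds. If $\mathcal E$ misses $\{E:E\succeq M\}$, strict separation gives $X\succeq0$ with $\langle M,X\rangle>\max_{E\in\mathcal E}\langle E,X\rangle$.

The support function of the intersection of two norm balls is the infimal convolution of their support functions. By linear programming duality, the maximum of $\langle E,Y\rangle$ over symmetric $E$ with $\|E\|_\infty\le1$ is the least $W$ among weights admissible for $Y$. Therefore $\max_{E\in\mathcal E}\langle E,X\rangle$ is the infimum of $aW+a'z$ over splittings of $X$, a contradiction. □

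**Lemma 4** *Let $G$ be the complete graph on $n$ vertices. Let $\lambda>1$, $0<\eta\le1$, and $m=1+\lceil\log(n/\eta)/\log\lambda\rceil$.*

*(i) Every symmetric $B$ has a correction $E$ with $\|E\|_\infty\le(\lambda+\eta)\|B\|_F$ and $\|E\|_F\le\sqrt m\,\|B\|_F$.*

*(ii) For every $L>0$, the pair $\big(L+1,\ \sqrt m+(\lambda+\eta)\sqrt n/(4L)\big)$ is attainable.*

*Proof* (i) Take a splitting of $X\succeq0$. Put $S_0=\{i:w_i\le\eta W/n\}$. Partition the other indices into classes $S_1,\dots,S_{m-1}$, within each of which the weights differ by a factor of at most $\lambda$. A subscript $k$ will denote the principal submatrix on $S_k$.

If $X$ is the Gram matrix of vectors $g_i$, then

$$\|X\|_F=\Big\|\sum_ig_ig_i^\top\Big\|_F\le\sum_k\Big\|\sum_{i\in S_k}g_ig_i^\top\Big\|_F=\sum_k\|X_k\|_F .$$

Since $\|Y_k\|_F\le|S_k|\max_{i\in S_k}w_i$, we have $\sum_k\|Y_k\|_F\le(\eta+\lambda)W$. Also $\sum_k\|Z_k\|_F\le\sqrt m\,z$. Now apply Lemma 3, using $\langle B,X\rangle\le\|B\|_F\|X\|_F$.

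(ii) Let $\delta(M)=1$. Apply (i) to a correction of $M$ with Frobenius norm $b$, and call the result $E'$. Put

$$\theta=\min\Big\{1,\frac{L}{(\lambda+\eta)b}\Big\},\qquad E=\theta E'+(1-\theta)I.$$

Then $E\succeq M$, $\|E\|_\infty\le L+1$, and $\|E\|_F/b\le\sqrt m+(1-\theta)\sqrt n/b$. The last term equals $\theta(1-\theta)(\lambda+\eta)\sqrt n/L$, and $\theta(1-\theta)\le1/4$. □

## 3 Lower bounds

We use one construction for graphs with a large independent set and another for graphs without one. Throughout, $\alpha$ is the largest size of an independent set of $G$.

### 3.1 One negative direction

**Lemma 5** *Let $G$ be connected and $(L,K)$ attainable. For $v\ne0$, let $V\in\mathcal S(G)$ agree with $vv^\top$ on the diagonal and on the edges of $G$. Every splitting of $V$ satisfies*

$$1\le\frac{LW}{|v|^2}+\frac{Kz}{\|V\|_F}. \tag{5}$$

*In particular,*

$$LK\ge\sqrt{\alpha-1}\,/4. \tag{6}$$

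*Proof* By scaling, assume $|v|=1$. By continuity, assume that no $v_i$ vanishes, since a small change of $V$ can be absorbed in $Z$. Define

$$Q=\sum_{\{i,j\}\in G}(e_i/v_i-e_j/v_j)(e_i/v_i-e_j/v_j)^\top,$$

where the $e_i$ are the coordinate vectors. Then $Q\in\mathcal S(G)$ is positive semidefinite, and its kernel is spanned by $v$ because $G$ is connected.

Put $M_t=V/\|V\|_F^2-tQ$ for $t>0$. We have $v^\top M_tv=1$ and $b(M_t)\le1/\|V\|_F$. Moreover, $\delta(M_t)\to1$ as $t\to\infty$, since the leading unit eigenvectors approach the kernel of $Q$. Every correction $E$ of $M_t$ satisfies $\langle E,V\rangle=v^\top Ev\ge1$. Apply (4) to the correction given by attainability and let $t\to\infty$. This proves (5).

For (6), suppose $\alpha\ge2$ and take $v$ supported on a largest independent set. Let $v_i^2=y$ at one of its vertices and $v_i=1$ at the others. Then $V$ is diagonal. Placing the entry $y$ in $Y$ and the rest in $Z$ gives

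$$1\le\frac{Ly}{\alpha-1}+\frac{K\sqrt{\alpha-1}}{y}.$$

Minimizing over $y>0$ yields (6). □

### 3.2 Many negative directions

Let $X$ be the Gram matrix of unit vectors $x_1,\dots,x_p$ with $|x_i^\top x_j|\le\mu$ for $i\ne j$. Let $M\in\mathcal S(G)$ be a nonzero matrix obtained from $X$ by replacing some entries, possibly none, with zeros. Every correction $E$ of $M$ has $\langle E,X\rangle\ge\langle M,X\rangle=\|M\|_F^2$. Also $\delta(M)\le\|M\|_2$ and $b(M)\le\|M\|_F$. By (4) with $Z=I$ and $w_i=\mu$, every attainable pair therefore satisfies

$$1\le L\,\frac{\mu p\|M\|_2}{\|M\|_F^2}+K\,\frac{\sqrt p}{\|M\|_F}. \tag{7}$$

We construct suitable vectors with the help of two known results.

**Theorem A** (Weil 1948) *If $q$ is prime and $g$ is a polynomial over $\mathbb F_q$ of degree $k$ with $1\le k<q$, then $\big|\sum_{u\in\mathbb F_q}e^{2\pi\mathrm i g(u)/q}\big|\le(k-1)\sqrt q$.*

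**Theorem B** (Tropp 2015, Theorem 5.1.1) *If $u_i$ are finitely many independent random vectors in $\mathbb R^D$ with $|u_i|^2\le a$, then*

$$\mathbb E\Big\|\sum_iu_iu_i^\top\Big\|_2\le2\Big\|\sum_i\mathbb E\,u_iu_i^\top\Big\|_2+a\log D.$$

**Lemma 6** *If $\alpha\le\sqrt p$ and $(t,t)$ is attainable, then $t\gtrsim(p/\alpha)^{1/4}$.*

*Proof* We may assume that $p$ is large. Put $d=\lfloor p/(2\alpha)\rfloor\ge\sqrt p/3$.

First, we choose a subgraph. Take an edge-maximal spanning subgraph of $G$ with all degrees at most $d$, and consider its vertices of degree less than $d$. By maximality, it contains every edge of $G$ between such vertices. They therefore induce a $d$-colorable subgraph of $G$, so there are at most $d\alpha\le p/2$ of them. Hence our subgraph has at least $pd/4$ edges, and it contains a bipartite graph with $e\ge pd/8$ edges. Let $U,U'$ be the two classes and $F$ the $U\times U'$ adjacency matrix. Then $\|F\|_2\le d$.

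Second, we choose the vectors. Take a prime $q\in[\sqrt d,2\sqrt d]$ and put $r=2q$. Let $g_1,\dots,g_p$ be independent uniform polynomials over $\mathbb F_q$ of degree at most $12$, and set

$$x_i=q^{-1/2}\big(\cos(2\pi g_i(u)/q),\ \sin(2\pi g_i(u)/q)\big)_{u\in\mathbb F_q}\in\mathbb R^r .$$

The values of $g_i$ are uniform and pairwise independent, so $\mathbb E\,x_ix_i^\top=I/r$. Let $\Omega$ be the event that no $g_i-g_j$ with $i\neq j$ is constant. Then $\Pr(\Omega^c)\le p^2q^{-12}\lesssim1/p$. On $\Omega$, Theorem A allows $\mu=11/\sqrt q$.

Let $N=(F_{ij}\,x_i^\top x_j)_{i\in U,j\in U'}$, and let $M\in\mathcal S(G)$ have off-diagonal blocks $N$ and $N^\top$ and zeros elsewhere.

Third, we bound $\|M\|_2=\|N\|_2$. Let $u_i$ be row $i$ of $N$, replaced by zero if its squared length exceeds $d\mu^2$. No replacement occurs on $\Omega$. Given $(x_j)_{j\in U'}$, the $u_i$ are independent, and their second moment matrices satisfy $\sum_i\mathbb E\,u_iu_i^\top\preceq\Gamma/r$. Here $\Gamma$ is the Gram matrix of the vectors $f_j\otimes x_j$, where $f_j$ is column $j$ of $F$.

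The vectors $f_j\otimes x_j$ are themselves independent. They have squared lengths at most $d$, and their second moment matrices sum to $FF^\top\otimes I/r$. Two applications of Theorem B give

$$\mathbb E\big(\|N\|_2^2\,1_\Omega\big)\le\frac2r\Big\{\frac{2d^2}r+d\log(pr)\Big\}+d\mu^2\log p\lesssim d.$$

Finally, the variable $\xi=r\|N\|_F^2\,1_\Omega/e$ is at most $r\mu^2=242$, and $\mathbb E\xi\ge1-r\Pr(\Omega^c)\ge3/4$. Thus $\Pr(\xi\ge1/2)\ge1/968$. By Markov's inequality, some outcome in $\Omega$ has both $\|M\|_F^2\gtrsim p\sqrt d$ and $\|M\|_2\lesssim\sqrt d$. Since $\mu\lesssim d^{-1/4}$, inequality (7) gives $1\lesssim t\,d^{-1/4}$. □

## 4 Optimal relative errors of FSPD modifications

### 4.1 The trade-off between the two norms

For $1\le s\le p$, define the continuous decreasing function

$$\psi(K)=\begin{cases}\sqrt{ps}/K,&1\le K\le s^{1/4},\\ s\sqrt p/K^3,&s^{1/4}\le K\le\sqrt s,\\ \sqrt p/K,&\sqrt s\le K\le\sqrt p.\end{cases}$$

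**Theorem 1** *(i) If all degrees of $G$ are less than $s$, then for every $K\in[1,\sqrt p]$ there is a modification with factors $(3\psi(K),5K)$.*

*(ii) If $3\le s\le p$ and $p\ge6$, there is a connected graph with all degrees less than $s$ on which every modification with factors $(L,K)$, $K\le\sqrt p$, has $L\gtrsim\psi(K)$.*

*Proof* Write $\psi(K)=\Lambda(K)\sqrt p/K$, where $\Lambda(K)=\min\{\sqrt s,\max(1,s/K^2)\}$.

(i) By Lemma 1, it suffices to show that $(2\psi(K),4K)$ is attainable. Let $\delta(M)=1$. If $b\ge\sqrt p/K$, take $E=I$. Otherwise, let $B$ be a correction with $\|B\|_F=b$. When $\Lambda(K)=\sqrt s$, take $E=B$, for which $\|B\|_\infty\le\sqrt s\,b\le\psi(K)$. In the remaining case, apply Lemma 2 to $B$ with $t^2=\Lambda(K)\ge s/K^2$. This gives $\|E\|_\infty\le2\psi(K)$ and $\|E\|_F\le4Kb$.

(ii) Take the complete bipartite graph with $n=\lfloor s/3\rfloor$ vertices on each side. Arrange the other $p-2n$ vertices in a path, and join the first of them to one vertex of the bipartite graph. Let $P$ be the set of even-numbered vertices of the path, so that $|P|\asymp p$.

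Since $\Lambda(K+1)\ge\Lambda(K)/4$, Lemma 1 reduces the claim to proving $LK\gtrsim\sqrt p\,\Lambda(K)$ for attainable pairs. Inequality (6) already gives $LK\gtrsim\sqrt p$. Put $m=\lceil81K^4/n\rceil$. If $m>n$, then $\Lambda(K)\lesssim1$ and we are done.

Otherwise, let $H$ consist of $m$ vertices on one side of the bipartite graph, and let $R$ be the other side. Put $\theta=(mn)^{1/4}/(3K)\ge1$. Define $v\ge0$ by

$$v_i^2=m^{-1/2}\ \text{ on }H,\qquad v_i^2=n^{-1/2}\ \text{ on }R,\qquad v_i^2=\theta|P|^{-1/2}\ \text{ on }P,$$

and $v_i=0$ elsewhere. The only nonzero off-diagonal entries of $V$ join $H$ to $R$, and they equal $(mn)^{-1/4}$. Let $Z$ be the diagonal of $V$, and let $w_i=2(mn)^{-1/4}$ on $H$ and $w_i=0$ elsewhere. Then

$$W=2m(mn)^{-1/4},\quad z\le\sqrt3\,\theta,\quad|v|^2\ge\theta\sqrt{|P|},\quad\|V\|_F\ge\sqrt2\,(mn)^{1/4}.$$

Now (5) gives

$$1\le6LK\sqrt{\frac m{n|P|}}+\frac1{\sqrt6}.$$

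Hence $LK\gtrsim\sqrt{pn/m}\gtrsim\sqrt p\,\min(\sqrt s,s/K^2)$. Together with $LK\gtrsim\sqrt p$, this completes the proof. □

The diagonal shift $\widehat\Sigma+\delta I$, a limiting case of linear shrinkage, has factors $(2,1+\sqrt p)$. On any connected support of bounded degree, (6) shows that its Frobenius factor has the best possible order among modifications with a bounded ℓ∞ factor.

### 4.2 The best common factor

For $1\le d<p$, put $\ell=\lceil(p-1)/d\rceil$ and

$$J_k=\{(k-1)d+1,\dots,kd+1\}\cap\{1,\dots,p\},\qquad k=1,\dots,\ell.$$

The *overlapped block-diagonal graph* $O_{p,d}$ joins two vertices when they belong to a common block $J_k$. With $d=20$, it is the support of the matrix $\mathbf M_2$ of Cho et al. (2021). Its independence number lies between $\ell/2$ and $\ell$.

**Theorem 2** *Let $G$ be connected, with independence number $\alpha$ and maximum degree $s-1$. Then (2) holds. The graphs in Theorem 1(ii) attain the order of its upper bound. The lower bound is attained as well, since*

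$$\kappa(O_{p,d})\asymp\max(d,\,p/d)^{1/4}\qquad\text{for all }1\le d<p.$$

*Consequently, over connected graphs on $p$ vertices,*

$$\min_G\kappa(G)\asymp p^{1/8},\qquad\max_G\kappa(G)\asymp p^{3/8}.$$

*Proof* By Lemma 1, the lower bound in (2) follows from (6) when $\alpha>\sqrt p$, and from Lemma 6 when $\alpha\le\sqrt p$.

The number $K_*=\max(p^{1/4},p^{1/8}s^{1/4})$ satisfies $\psi(K_*)=K_*$, so Theorem 1(i) gives the upper bound. On the graph of Theorem 1(ii), factors $(t,t)$ with $t\le K_*$ force $t\gtrsim\psi(t)\ge K_*$.

It remains to bound $\kappa(O_{p,d})$ from above. Put $t=\max(d,\ell)^{1/4}$. Let $\delta(M)=1$, and let $B$ be a correction with $\|B\|_F=b$. We need a correction with $\|E\|_\infty\lesssim t$ and $\|E\|_F\lesssim tb$.

Write $B=\sum_kB_k$ with $B_k$ supported on $J_k\times J_k$, assigning each shared diagonal entry to one block. Then $\sum_k\|B_k\|_F^2=b^2$. Each vertex lies in at most two blocks, so any matrices $E_k$ supported on the respective blocks satisfy

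$$\Big\|\sum_kE_k\Big\|_\infty\le2\max_k\|E_k\|_\infty,\qquad\Big\|\sum_kE_k\Big\|_F^2\le2\sum_k\|E_k\|_F^2. \tag{8}$$

Suppose first that $b\le t$. Apply Lemma 4(i) to each $B_k$ with $\lambda=2$ and $\eta=1$, and add the results. By (8), the sum has ℓ∞ norm $\lesssim b\le t$ and Frobenius norm $\lesssim b\sqrt{\log(2d)}\lesssim tb$.

Suppose next that $b>t$. A positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its maximal cliques (Agler et al. 1988). The graph $O_{p,d}$ is chordal, so $I-M=\sum_kS_k$ with $S_k\succeq0$ supported on $J_k\times J_k$. Put $T_k=I_{J_k}-S_k$. Then $T_k\preceq I$ and $\sum_kT_k\succeq M$.

After the first and last indices of $J_k$ are deleted, $T_k$ agrees with $M$, and is therefore dominated by the corresponding submatrix of $B_k$. By eigenvalue interlacing, the positive eigenvalues of $T_k$ other than the two largest have sum of squares at most $\|B_k\|_F^2$. The positive part of $T_k$ can thus be written as $R_k+N_k$, where

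$$\|R_k\|_F\le\sqrt2,\qquad0\preceq N_k\preceq I,\qquad\|N_k\|_F\le\|B_k\|_F.$$

We correct the two terms within the block, whose size is $n=|J_k|\le d+1$. For $R_k$, Lemma 4(i) with $\lambda=n^{1/4}$ and $\eta=1$ gives ℓ∞ norm $\lesssim t$ and Frobenius norm at most $\sqrt{10}$. For $N_k$, Lemma 4(ii) with $\lambda=2$, $\eta=1$ and $L=n^{1/4}$ gives ℓ∞ norm $\lesssim t$ and Frobenius norm $\lesssim t\|B_k\|_F$.

The sum $E$ of all these matrices is a correction of $M$. By (8), $\|E\|_\infty\lesssim t$ and $\|E\|_F\lesssim\sqrt\ell+tb\le t^2+tb\le2tb$. Taking $d\asymp\sqrt p$ gives the exponent $1/8$, and taking $s=p$ in Theorem 1(ii) gives $3/8$. □

**Corollary 1** *If the largest connected component of $G$ has $m$ vertices, then $m^{1/8}\lesssim\kappa(G)\lesssim m^{3/8}$. A sequence of supports therefore admits modifications with both factors bounded if and only if its components have bounded size.*

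*Proof* It suffices to see that $\kappa(G)$ is the maximum of $\kappa$ over the components. Modifying each component separately gives one inequality. For the other, pad a matrix on one component with $\epsilon I$, apply a modification for $G$, and restrict the result to that component. Restriction increases neither norm. □

## 5 Application to estimators with unrestricted support

We now let $G$ be complete, so that a modification may change every entry. Here the common factor can be located almost exactly, and the Frobenius factor $\sqrt p$ of the diagonal shift can be improved while the ℓ∞ factor stays bounded. The improvement rests on the following lemma. Its proof adapts the rank argument for entrywise powers of Welch (1974) and Alon (2009).

**Lemma 7** *For every $\eta\in(0,1]$ there is $c_\eta>0$ such that the following holds for all large $p$. Let $X\succeq0$ be $p\times p$, and let $\sigma$ be the sum of its $r=\lfloor c_\eta\log p\rfloor$ largest eigenvalues. Then every splitting of $X$ satisfies*

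$$\sigma\le(1+\eta)^4W+p^{1/3}z.$$

*Proof* Put $h=\lfloor\log p/\{4\log(1+\eta)\}\rfloor$ and $y=r/h$. For sufficiently small $c_\eta$,

$$\binom{r+h}h\le\big\{(1+y)^{1+y}y^{-y}\big\}^h\le(1+\eta)^{2h}\le\sqrt p. \tag{9}$$

The part of $X$ belonging to its $r$ largest eigenvalues is the Gram matrix of vectors $g_i\in\mathbb R^r$ with $\sum_i|g_i|^2=\sigma$. Indices with $|g_i|^2\le(1+\eta)^3w_i$ contribute at most $(1+\eta)^3W$ to this sum. Indices with $|g_i|^2\le\eta\sigma/\{(1+\eta)p\}$ contribute at most $\eta\sigma/(1+\eta)$. The other indices form $O_\eta(\log p)$ groups, in each of which $\tau<|g_i|^2\le(1+\eta)\tau$ for some $\tau>0$.

Fix such a group $S$, of size $n$. Its weights satisfy $w_i\le\tau/(1+\eta)^2$. Put

$$t_{ij}=\frac{g_i^\top g_j}{|g_i||g_j|},\qquad\nu=\frac1{n^2}\sum_{i,j\in S}t_{ij}^{2h}.$$

The matrix $(t_{ij}^h)$ is a Gram matrix of symmetric tensors, with trace $n$ and rank at most $\binom{r+h}h$. Its squared Frobenius norm $n^2\nu$ is at least its squared trace divided by its rank. Hence $\nu\ge(1+\eta)^{-2h}$ by (9).

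The matrix $\Theta=(t_{ij}^{2h-1})$ is positive semidefinite, and $X_{SS}\succeq(g_i^\top g_j)_{i,j\in S}$. By Hölder's inequality and $4h-2\ge2h$,

$$\tau n^2\nu\le\langle X_{SS},\Theta\rangle\le\frac{\tau n^2\nu^{1-1/(2h)}}{(1+\eta)^2}+n\sqrt\nu\,\|Z_{SS}\|_F .$$

The first term on the right is at most $\tau n^2\nu/(1+\eta)$, and $\nu^{-1/2}\le p^{1/4}$. The group therefore contributes at most

$$(1+\eta)\tau n\le4\eta^{-1}p^{1/4}\|Z_{SS}\|_F .$$

Summing over the groups by Cauchy–Schwarz gives

$$\sigma/(1+\eta)\le(1+\eta)^3W+O_\eta\big(p^{1/4}\sqrt{\log p}\big)z,$$

which proves the lemma. □

We also use the Kerdock construction.

**Theorem C** (see Calderbank et al. 1997) *If $r=4^k$ with $k\ge1$, then $\mathbb R^r$ has $r/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm r^{-1/2}$.*

**Theorem 3** *Let $G$ be the complete graph on $p$ vertices.*

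*(i) For all large $p$,*

$$0.35\,p^{1/4}\le\kappa(G)\le\{\tfrac12+o(1)\}\,p^{1/4}.$$

*Along $p=2^{4k-1}$, the constant $0.35$ can be replaced by $0.49$.*

*(ii) Fix $L>2$. The infimum of those $K$ for which some modification has factors $(L,K)$ is of order $\sqrt{p/\log p}$ as $p\to\infty$, with constants depending only on $L$.*

*Proof* By Lemma 1, we may work with attainable pairs, and in (ii) with any fixed $L>1$. The Gram matrix $X$ of $p$ unit vectors in $\mathbb R^r$ has $\|X\|_F^2\ge p^2/r$. Thus (7) with $M=X$ gives

$$1\le L\mu\,\frac rp\,\|X\|_2+K\sqrt{r/p}. \tag{10}$$

(i) For the upper bound, use Lemma 4(ii) with $\eta=1/\log p$, $\lambda=1+\eta$ and $L=p^{1/4}/2$. In this case $\sqrt m=O(\log p)$.

For the lower bound, let $r$ be the smallest power of $4$ with $r\ge\sqrt{2p}$. Take $p$ vectors from $\lceil p/r\rceil$ of the bases in Theorem C. Then $\mu=r^{-1/2}$ and $\|X\|_2\le p/r+1$. With $\rho=r/\sqrt p\in[\sqrt2,4\sqrt2)$, inequality (10) shows that an attainable pair $(t,t)$ has

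$$t\ge\frac{\{1-o(1)\}\,p^{1/4}}{\rho^{1/2}+\rho^{-1/2}}.$$

The denominator is less than $2.8$. When $p=2^{4k-1}$, we have $\rho=\sqrt2$ and it is less than $2.031$.

(ii) For the lower bound, put $\mu=1/(12L)$ and $r=\lceil6\mu^{-2}\log p\rceil$. Choose $p$ independent uniform vectors in $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, all their mutual inner products are at most $\mu$ in absolute value with probability at least $1-1/p$. By Theorem B, $\mathbb E\|X\|_2\le3p/r$ for large $p$. Some outcome therefore has the inner product bound together with $\|X\|_2\le6p/r$. Then (10) gives $K\ge\frac12\sqrt{p/r}$.

For the upper bound, choose $\eta\in(0,1]$ with $(1+\eta)^4+\eta\le L$, and take $r$ from Lemma 7. Let $\delta(M)=1$. If $b\ge\eta\sqrt r$, the correction $I$ has Frobenius norm at most $\eta^{-1}\sqrt{p/r}\,b$, as required.

Suppose that $b<\eta\sqrt r$. The positive part $M_+$ of $M$ has $\|M_+\|_2=1$ and $\|M_+\|_F=b\ge1$ (Higham 1988). Take a splitting of $X\succeq0$, and let $X'$ be the part of $X$ left after removing its $r$ largest eigenvalues. Then $\|X'\|_F\le\operatorname{tr}(X)/\sqrt r$, and $\operatorname{tr}X\le W+\sqrt p\,z$ by (4). Lemma 7 now gives

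$$\langle M,X\rangle\le\langle M_+,X\rangle\le\sigma+b\|X'\|_F\le LW+\big(p^{1/3}+\sqrt{p/r}\big)\,bz .$$

Lemma 3 supplies the required correction. □

## 6 Conclusion

In this paper, we determined how well one PD modification can preserve the errors of an arbitrary initial estimator in the matrix ℓ∞ and Frobenius norms. Either error can be preserved alone, but preserving both is impossible on every large connected support. The best common factor ranges from order $p^{1/8}$ to order $p^{3/8}$, and the semidefinite program (3) attains its order on every support. Unlike linear shrinkage, this program requires numerical optimization.

The lower bounds concern modifications that see only the initial estimate and its support and must work for every such estimate, which is the form of the guarantee in Theorem 1 of Cho et al. (2021). They do not show that a particular banding or thresholding estimator suffers the full loss. Moreover, if valid bounds on both errors are known, any matrix of $\mathcal P(G)$ within those distances of $\widehat\Sigma$ has errors at most twice the bounds. The factors found here are the cost of not having that information.

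Finally, the two sides of (2) do not agree for every graph. The exact order of $\kappa(G)$ for banded supports with growing bandwidth is one case that remains open.

## References

Agler, J., Helton, J.W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. **107**, 101–149 (1988)

Alon, N.: Perturbed identity matrices have high rank: proof and applications. Comb. Probab. Comput. **18**, 3–15 (2009)

Bickel, P., Levina, E.: Covariance regularization by thresholding. Ann. Stat. **36**, 2577–2604 (2008a)

Bickel, P., Levina, E.: Regularized estimation of large covariance matrices. Ann. Stat. **36**, 199–227 (2008b)

Cai, T.T., Zhou, H.H.: Optimal rates of convergence for sparse covariance matrix estimation. Ann. Stat. **40**, 2389–2420 (2012)

Calderbank, A.R., Cameron, P.J., Kantor, W.M., Seidel, J.J.: $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc. Lond. Math. Soc. **75**, 436–480 (1997)

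Cho, S., Katayama, S., Lim, J., Choi, Y.-G.: Positive-definite modification of a covariance matrix by minimizing the matrix ℓ∞ norm with applications to portfolio optimization. AStA Adv. Stat. Anal. **105**, 601–627 (2021)

Choi, Y.-G., Lim, J., Roy, A., Park, J.: Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. J. Multivar. Anal. **171**, 234–249 (2019)

Damase, S.S., Pascoe, J.E.: On positive definite thresholding of correlation matrices. arXiv:2603.11040 (2026)

Goulart, P.J., Nakatsukasa, Y., Rontsis, N.: Accuracy of approximate projection to the semidefinite cone. Linear Algebra Appl. **594**, 177–192 (2020)

Guillot, D., Rajaratnam, B.: Retaining positive definiteness in thresholded matrices. Linear Algebra Appl. **436**, 4143–4160 (2012)

Halmos, P.R.: Positive approximants of operators. Indiana Univ. Math. J. **21**, 951–960 (1972)

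Higham, N.J.: Computing a nearest symmetric positive semidefinite matrix. Linear Algebra Appl. **103**, 103–118 (1988)

Pisier, G.: Interpolation between $H^p$ spaces and non-commutative generalizations. I. Pac. J. Math. **155**, 341–368 (1992)

Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8**, 1–230 (2015)

Weil, A.: On some exponential sums. Proc. Natl. Acad. Sci. USA **34**, 204–207 (1948)

Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory **20**, 397–399 (1974)
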